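# Contextual Inverse Reinforcement Learning Without Knowing the Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Inverse Reinforcement Learning in linear Contextual Markov Decision Processes (MDPs) when the model in which the expert plans is unknown. The reward, the transition kernels and the discount factor are all hidden. The agent sees only which action an optimal, deterministic expert takes in each state and context. We prove that this is enough. Suppose that the context mixes at least three base MDPs, that the reward mapping has rank at least two, and that the expert's decisions are pairwise diverse on a connected open set of contexts, however small. Then, for almost every choice of dynamics, these decisions determine the reward mapping up to one nonzero factor and a state-independent offset. For the actions that the expert uses, they also determine the transition kernels up to an explicit group, and the optimal policy in every unseen context. From $N$ labelled states the reward is recovered at the rate $(\log N)/N$, which is optimal up to the logarithm. None of the three hypotheses can be dropped.

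## 1 Introduction

A clinician who gives a drug reveals a mixture of two things: what she wants for the patient, and what she believes the drug will do. Inverse Reinforcement Learning (IRL; Ng and Russell, 2000) seeks the first and usually takes the second as given. If the clinician's beliefs differ from the analyst's model, the difference is wrongly attributed to her preferences.

Belogolovsky et al. (2019) introduced **Contextual IRL (COIRL)**, in which a static context, such as a patient's age and weight, determines both the reward and the dynamics. Their goal is to learn the mapping from contexts to rewards and to use it in unseen contexts. Their algorithms require the dynamics, and their guarantees concern a loss or a number of mistakes. It remains open whether the demonstrations determine the mapping at all, particularly when the expert's model is unavailable.

We show that the contextual structure itself separates preferences from beliefs. As the context varies, the expert changes its action along certain surfaces. These surfaces are algebraic, so a small piece of one determines all of it. We prove that together they determine the Bellman equations, up to a change of coordinates that can only rescale and shift the reward.

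Section 2 gives the setting and background. Section 3.1 states the identification theorem, and Section 3.2 its finite-sample version. Section 3.3 compares them with existing approaches, and Section 3.4 treats zero-shot transfer. Section 4 tests the hypotheses on constructed examples. The longer proofs are in the appendices.

We make three contributions. First, we identify the reward from optimal decisions alone, with unknown dynamics and discount factor, and describe the ambiguity that remains. Second, we prove a nearly optimal estimation rate and a transfer guarantee that is uniform over all contexts. Third, we show that the thresholds on the number of base MDPs and on the rank of the reward are sharp.

## 2 Preliminaries

**Contextual MDPs:** The states are $\mathcal S=\{1,\dots,n\}$, the action set $\mathcal A$ is finite, and contexts lie in the simplex $\Delta\subset\mathbb R^d$. A *model* $M$ consists of a discount factor $\gamma\in(0,1)$, kernels $P_1,\dots,P_d$ and state rewards $R_1,\dots,R_d$. The MDP of context $c$ has

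$$P_c=\sum_i c_iP_i,\qquad R_c=\sum_i c_iR_i .$$

This is the linear setting of Belogolovsky et al. (2019), who write $R_c(s)=c^TW^*\phi(s)$. We do not need to know the features $\phi$. We put $\sigma(c)=\sum_i c_i$.

The letters $j,k,l,m$ denote state-action pairs. A deterministic policy $\pi$ is identified with its set of $n$ pairs, and has value functions $V_c^\pi,Q_c^\pi$. *Optimal* means optimal from every state.

The **rank** of the reward is the dimension of the span of the linear forms $c\mapsto R_c(s)-R_c(s')$. Rank at most one means that the context only rescales and shifts a single reward. Rank at least two forces $n\ge3$.

Let $\mathbb K$ be the field generated over $\mathbb Q$ by $\gamma$ and the numbers $R_i(s)$. The dynamics are **generic** if the numbers $P_i(s'|s,a)$ with $s'<n$ are algebraically independent over $\mathbb K$. For every $\gamma$ and $R$, Lebesgue-almost all dynamics are generic. Generic kernels are strictly positive.

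### 2.1 Identifiability in Inverse Reinforcement Learning

One optimal policy is compatible with many rewards (Ng and Russell, 2000). The usual remedy is to observe the expert in several known environments. Amin and Singh (2016) and Amin et al. (2017) let the agent design these environments. Cao et al. (2021) and Rolland et al. (2022) show that two suitably different environments suffice for an entropy-regularized expert. Villin et al. (2026) give sample bounds for choosing among known environments.

**Unknown dynamics:** Belogolovsky et al. (2019) estimate the dynamics first and run IRL afterwards. This presumes that the expert plans with the true dynamics, and IRL is sensitive to such assumptions (Skalse and Abate, 2024). Here $M$ is the model *in which the expert plans*. It need not describe the real environment, because we never use observed transitions.

## 3 Methods

We first express optimality through a family of determinants. We then state what their signs reveal, from exact behavior and from samples.

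### 3.1 Identification for COIRL

#### 3.1.1 Problem formulation

To each pair $j=(s,a)$ attach a row $x_j=(b_j,r_j)$ of $n$ linear forms in $c$, where

$$b_j(c)=\big(\sigma(c)\mathbf 1\{s=s'\}-\gamma P_c(s'|s,a)\big)_{s'<n},\qquad r_j(c)=R_c(s).$$

We call $x=(x_j)$ the *array* of the model. For $V\in\mathbb R^n$, put $h=(V(s')-V(n))_{s'<n}$ and $g=(1-\gamma)V(n)$. Then, for $c\in\Delta$,

$$V(s)-R_c(s)-\gamma\sum_{s'}P_c(s'|s,a)V(s')=g+b_jh-r_j. \tag{1}$$

For $j\notin\pi$, let $F_{\pi,j}$ be the determinant of the matrix with rows $(b_k,1,-r_k)$, where $k$ runs over $\pi$ in the order of the states and then over $j$. It is a form of degree $n$ in $c$.

**Lemma 3.1.** *(1) For $c\in\Delta$ and $j=(s,a)$,*

$$F_{\pi,j}(c)=\frac{\det(I-\gamma P_c^\pi)}{1-\gamma}\,\big(V_c^\pi(s)-Q_c^\pi(s,a)\big).$$

*Thus $\pi$ is optimal if and only if $F_{\pi,j}(c)\ge0$ for all $j\notin\pi$, and uniquely optimal if and only if all these inequalities are strict.*

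*(2) Let $G$ be a constant $n\times n$ matrix and $t$ a row of linear forms. Replacing every $x_j$ by $x_jG+t$ multiplies every $F_{\pi,j}$ by $\det G$.*

**Proof.** By (1) with $V=V_c^\pi$, column operations turn the last column into $V_c^\pi-Q_c^\pi$, which vanishes on $\pi$. The remaining minor is $\det(I-\gamma P_c^\pi)/(1-\gamma)>0$, as one sees by adding the other columns of $I-\gamma P_c^\pi$ to its last. For (2), subtract one row from the others. Up to a fixed sign, $F_{\pi,j}$ is then the determinant of $n$ differences $x_k-x_l$. ∎

Let $U$ be a connected open subset of the relative interior of $\Delta$. A policy is **observed** if it is uniquely optimal at some $c\in U$. Let $J$ be the union of the observed policies. Its elements are the **used** pairs.

Two policies $\pi,\pi'$ that differ in one state are **neighbors** if there is a ball in $U$ on which no other policy is optimal and each of the two is somewhere uniquely optimal. We then call $\pi\cup\pi'$ a **switch**. A policy with at least two neighbors is **inner**.

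**Definition 3.1.** The expert is **diverse** on $U$ if it uses at least two actions in every state, and any two used pairs at different states belong to a common inner policy.

Diversity is a property of the demonstrated behavior. It is witnessed by $O(n^2|\mathcal A|^2)$ of the $|\mathcal A|^n$ policies.

A model $\tilde M$ **reproduces** the expert if, for almost every $c\in U$, the expert's policy is the unique optimal policy of $\tilde M$. Uniqueness excludes models that explain everything by indifference. Tildes mark the objects belonging to $\tilde M$.

#### 3.1.2 Main result

**Theorem 3.1.** *Let $d\ge3$. Fix any discount factor and any reward of rank at least two, and let the dynamics be generic. Suppose that the expert is diverse on $U$. Then every model $\tilde M$ that reproduces the expert, whatever its discount factor and kernels, has the following properties.*

1. *There are a constant $\lambda\neq0$ and a linear form $t_0$ such that*
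$$\tilde R_c(s)=\lambda R_c(s)+t_0(c)\qquad\text{for all }c\in\Delta,\ s\in\mathcal S .$$
2. *There are a constant matrix $G$, with $\det G>0$ and last column $(0,\dots,0,\lambda)^T$, and a row $t$ of linear forms such that*
$$\tilde x_j=x_jG+t\qquad\text{for all }j\in J. \tag{2}$$

*Conversely, every such $(G,t)$ close enough to $(I,0)$, applied to all pairs, gives a model with the same optimal policies as $M$ in every context.*

**Remark 3.1.** No genericity is required of $\tilde M$. If both rewards use the same features, and these are linearly independent together with the constant function, then $\tilde W=\lambda W^*$. One known comparison, such as survival being better than death, fixes the sign of $\lambda$.

**Remark 3.2.** The theorem also applies to a noisy expert whose most likely action is the optimal one, since that action can be read from its policy.

The proof is in Appendix A. The decisions reveal the determinant of each switch up to a scalar. On a plane of contexts this determinant defines a smooth curve. One curve does not suffice, since a smooth plane curve of degree $n\geq3$ has a continuum of inequivalent determinantal representations (Beauville, 2000).

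However, any model attaches $\binom n2$ complex points to each policy, and these must lie among the $n^2$ points where two of the policy's curves meet. A Galois argument shows that a wrong choice of points would force a curve to have genus zero. The right choice determines the policy's Bellman equations up to row and column operations. Diversity then separates the individual rows.

### 3.2 Learning from samples

Suppose that $N$ independent pairs $(c,s)$ are drawn from a fixed bounded density on $\Delta\times\mathcal S$ that is bounded away from zero on $U\times\mathcal S$. Each is labelled with the expert's action. For example, one may keep just the first step of each demonstration.

Let $\Theta$ be a compact set of models that contains $M$, and in which no $\tilde F_{\pi,j}$ is the zero polynomial. A model in $\Theta$ is *consistent* if all $N$ labels are optimal in it. Let $R^\circ$ be the matrix $(R_i(s))$ with its rows centered, scaled to unit Frobenius norm. Define

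$$\operatorname{dist}(\tilde R,R)=\min_\pm\|\tilde R^\circ\pm R^\circ\|.$$

**Theorem 3.2.** *Fix $d,n\ge3$ and $\gamma$. For almost every $(R,P)$, the following holds whenever the expert is diverse on $U$. There is a constant $C$, depending on $M$, $\Theta$ and the sampling density, such that for $N\ge2$ and $\delta\in(0,1)$, with probability at least $1-\delta$, every consistent model satisfies*

$$\operatorname{dist}(\tilde R,R)\le C\,\frac{\log(N/\delta)}N .$$

*If $\Theta$ contains a neighborhood of $M$, then every estimator has error $\Omega(1/N)$ with probability at least $1/4$ under some model in that neighborhood.*

The proof is in Appendix B.

### 3.3 Existing approaches

The results of Section 2.1 recover the reward from known dynamics. A second line of work recovers the dynamics from known goals or rewards (Richens et al., 2025; Letcher et al., 2026; Batra, 2026). The idea of extracting a model from the points at which a decision changes under mixtures of environments appears in Richens and Everitt (2024), where the utility is known.

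| Result | Reward | Dynamics | Observations |
|---|---|---|---|
| Amin and Singh (2016) | recovered | known, chosen by the agent | optimal policies |
| Cao et al. (2021), Rolland et al. (2022) | recovered | known | entropy-regularized policies |
| Letcher et al. (2026), Batra (2026) | known | recovered up to equivalence | $Q$-values or optimal actions |
| Theorem 3.1 | recovered | recovered up to (2) | optimal actions |

*Table 1: What is assumed and what is identified.*

Herman et al. (2016) and Reddy et al. (2018) give practical methods for fitting an expert's internal dynamics. An et al. (2021) identify preferences and beliefs jointly in random-utility models, using choice probabilities and additional normalizations. Rawat and Rust (2026) survey this literature. To our knowledge, no earlier theorem identifies the reward of an MDP from deterministic optimal decisions when both the dynamics and the discount factor are unknown.

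### 3.4 Transfer to unseen contexts

The transfer bounds of Belogolovsky et al. (2019) reuse stored policies and grow with the distance to a stored context. Planning in a recovered model gives a guarantee for all of $\Delta$.

**Corollary 3.1.** *In the setting of Theorem 3.1:*

1. *When restricted to the used actions, $M$ and $\tilde M$ have the same optimal policies at every $c\in\Delta$.*
2. *Suppose also that $\tilde\gamma=\gamma$, and that $\tilde P_{c_0}=P_{c_0}$ at one context $c_0\in U$ with a unique optimal policy. Then $\lambda>0$, and for all $c\in\Delta$ and $j,k\in J$,*
$$\tilde P_c(\cdot|j)-\tilde P_c(\cdot|k)=P_c(\cdot|j)-P_c(\cdot|k).$$

**Proof.** Part 1 follows from (2) and Lemma 3.1. For part 2, some $F_{\pi,j}(c_0)$ with $\pi\cup\{j\}\subset J$ is nonzero. Hence the vectors $(x_j-x_k)(c_0)$ span $\mathbb R^n$, and the first $n-1$ columns of $G$ must be those of $I$. This gives $\lambda=\det G>0$ and $\tilde b_j-\tilde b_k=b_j-b_k$. ∎

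Thus the expert's beliefs about one patient, together with its decisions, reveal the treatment effects that it expects for every patient.

**Theorem 3.3.** *In the setting of Theorem 3.2, suppose that every pair is used. With probability at least $1-\delta$, the optimal policies $\tilde\pi_c$ of every consistent model satisfy*

$$\sup_{c\in\Delta}\ \max_s\ \big(V_c^*(s)-V_c^{\tilde\pi_c}(s)\big)\le C\,\frac{\log(N/\delta)}N ,$$

*where the values are computed in $M$.*

## 4 Examples

We now show that the hypotheses can be met and cannot be dropped. We use two observations. First, if the kernels are strictly positive, any small change of the $b_j$ gives valid kernels with the same discount factor. Second, suppose that $(g,h)$ makes the right side of (1) nonnegative for all $j$, with a zero in every state. Then the zeros are exactly the optimal pairs.

### 4.1 Diverse experts

**Proposition 4.1.** *Let $d\ge3$ and $n,|\mathcal A|\ge2$. For every $\gamma$, every reward of positive rank and every nonempty $U$, there is a nonempty open set of dynamics for which the expert is diverse on $U$ and uses every pair. This set can be taken arbitrarily close to the uniform kernel.*

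**Proof.** Choose $c_0\in U$ and $v\in\mathbb R^n$ with $v\cdot\mathbf 1=0$ and $v\cdot R_{c_0}>0$. For linear forms $\alpha_{s,a}$ bounded by $1$ on $\Delta$, put

$$P_c(\cdot|s,a)=\tfrac1n\mathbf 1+\eta\,\alpha_{s,a}(c)\,v .$$

For small $\eta>0$ we have $v\cdot V_c^*>0$ on a ball around $c_0$, uniformly in $\alpha$. On that ball the optimal actions at $s$ are the maximizers of $\alpha_{s,a}(c)$.

Let these forms depend on just two affine coordinates of $\Delta$. Choose them so that the actions of each state occupy parallel strips, with a different direction for each state. Place all boundary lines close to $c_0$, with no three concurrent. Any two strips of different states then meet at a corner inside the ball, and the policy at that corner has two neighbors. By continuity of $Q^*$, these finitely many neighbor relations survive small changes of the dynamics. ∎

### 4.2 Limits of identification

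**Rank one.** Let $R_c=\ell(c)\bar r$, where $\bar r$ takes at least three values, and let the kernels be strictly positive. For small $\beta\ne0$ and $j=(s,a)$, put

$$\tilde b_j=\frac{b_j}{1+\beta\bar r(s)},\qquad r'(s)=\frac{\bar r(s)}{1+\beta\bar r(s)},\qquad\tilde R_c=\ell(c)r'.$$

If $(g,h)$ comes from $V_c^*$, then

$$\frac{g+b_jh-\ell(c)\bar r(s)}{1+\beta\bar r(s)}=g+\tilde b_jh-(\ell(c)+\beta g)\,r'(s).$$

Since $|g|\le|\ell(c)|\,\|\bar r\|_\infty$, we have $\ell(c)+\beta g=\mu\ell(c)$ for some $\mu>0$. Dividing by $\mu$ shows that the optimal policies agree in every context. Yet $r'$ is not an affine function of $\bar r$. This fractional-linear ambiguity is an analogue of the one found by Bolker (1966) in static decision theory.

**Two base MDPs.** Let $d=2$, $c=(\theta,1-\theta)$, and let the reward have rank two. Take two actions, with kernels $\frac1n\mathbf 1+\eta v_s(c)$ and $\frac1n\mathbf 1$, where $v_s$ is linear and $v_s(c)\cdot\mathbf 1=0$. For every policy,

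$$\frac{Q_c^\pi(s,1)-Q_c^\pi(s,2)}{\gamma\eta}=v_s(c)\cdot R_c+O(\eta),$$

and the left side extends analytically to $\eta=0$. The binary quadratic forms $v_s\cdot R_c$ can be chosen freely. Choose $\theta_1<\dots<\theta_{2n}$ in $U$, and make the $s$-th form positive exactly on $(\theta_s,\theta_{n+s})$.

For small $\eta>0$, the expert passes through a cycle of $2n$ policies and is diverse. Its $2n$ switching points are simple roots, and their derivative with respect to the dynamics is onto. By the implicit function theorem, *every* nearby reward reproduces the expert under suitable dynamics. These properties persist on an open set of models.

**A state without a switch.** Let the reward have rank at least two and the kernels be strictly positive. Suppose that $l=(s_0,a_0)$ is optimal throughout $U$. For all pairs $j$ at another state $s$, replace $x_j$ by $(1-\eta)x_j+\eta x_l$. This multiplies their gaps in (1) by $1-\eta$, so the behavior on $U$ is unchanged. It rescales $R_c(s)-R_c(s_0)$ and no other difference from $s_0$. For a suitable $s$, conclusion 1 of Theorem 3.1 therefore fails.

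**The sign.** Start with uniform kernels and a nonconstant, context-independent reward. Then $g_0\sigma+b_jh_0-r_j=0$ for all $j$, with constants $g_0$ and $h_0\ne0$. Choose a row $q$ with $qh_0=2$. For any nearby model, put

$$\tilde b_j=b_j-(g_0\sigma+b_jh_0-r_j)\,q,\qquad\tilde r_j=-r_j .$$

This is a valid model of the form (2), with $\lambda=-1$ and $\det G=1$. By Proposition 4.1, the nearby models include an open set of diverse ones. So the sign of $\lambda$ cannot be determined in general.

**Conclusion:** The conditions $d\ge3$ and rank at least two are sharp, a switch in every state is necessary, and the sign ambiguity is real.

## 5 Discussion

Letting both the reward and the dynamics depend on a context adds unknowns to IRL. We showed that it also allows preferences to be recovered without knowing beliefs. The dependence of the reward on the context is essential, as the rank-one example shows. Once its sign is fixed, the recovered reward can be optimized under the true dynamics, even if the expert misunderstands them.

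The results have limits. They rely on exact linearity in the context, and genericity excludes sparse or context-independent kernels for the expert. Diversity is sufficient, but we do not claim that it is the weakest such condition. The constant $C$ depends on the instance and may be very large when $U$ is small. We also give no efficient algorithm for finding a consistent model. Bounding $C$ and designing such an algorithm are natural next steps.

# Appendices

## A Proofs for Section 3.1

### A.1 Classical tools

We write $\nu=\binom n2$, and $\sim$ for linear equivalence of divisors. A smooth plane curve of degree $n\ge3$ has positive genus, so distinct points on it are never linearly equivalent.

**Fact A.1** (Hilbert–Burch; Eisenbud, 2005, Chapter 3). *Consider an $(n-1)\times n$ matrix of linear forms whose signed maximal minors $u=(u_1,\dots,u_n)^T$ have no common factor. The $u_i$ are linearly independent, and every row $\ell$ of linear forms with $\ell u=0$ is a constant combination of the rows of the matrix. In three variables, the $u_i$ generate the saturated ideal of a finite subscheme of $\mathbb P^2$ of length $\nu$.*

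The hypothesis holds whenever some $\ell u$ is irreducible of degree $n$.

**Fact A.2** (Uniform position; Arbarello et al., 1985, Chapter III, §1; Harris, 1979). *Let $\Gamma$ be a smooth plane curve over an algebraically closed field $K\subset\mathbb C$. Let $f_1,\dots,f_e$ be forms of equal degree over $K$ that map $\Gamma$ birationally onto its image, with base divisor $B$. If $a_1,\dots,a_e\in\mathbb C$ are algebraically independent over $K$, then $\sum a_if_i$ cuts out $B+Y$, where $Y$ consists of distinct points. Every permutation of $Y$ is induced by an automorphism of $\mathbb C$ that fixes $K(a_1,\dots,a_e)$.*

### A.2 Generic arrays

For a set $w$ of pairs, choose $k\in w$ and let $N_w$ have rows $x_j-x_k$ for $j\in w\setminus\{k\}$. Let $L_w$ be the real span of these rows. Let $u_\pi$ be the column of maximal minors of $N_\pi$, signed so that

$$N_\pi u_\pi=0,\qquad F_{\pi,j}=(x_j-x_k)u_\pi=\pm\det N_{\pi\cup\{j\}}\quad(k\in\pi). \tag{3}$$

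Relabel the base MDPs so that the reward has rank two on $\Lambda_0=\operatorname{span}(e_1,e_2)$. A *plane* is a space $\Lambda=\operatorname{span}(e_1,e_2,v)$ with $v\in\mathbb Q^d\setminus\Lambda_0$. We view it as a complex projective plane with coordinates $\xi_1,\xi_2,\xi_3$. The coefficients of the $b_j|_\Lambda$ are algebraically independent over $\mathbb K$.

**Lemma A.1.** *Let $d\ge3$, let the reward have rank at least two, and let the dynamics be generic. On every plane:*

1. *Each $F_{\pi,j}$ defines a smooth curve of degree $n$. In particular, $F_{\pi,j}$ is irreducible over $\mathbb C$, also as a form in $d$ variables.*
2. *The entries of $u_\pi$ are linearly independent on $\Lambda_0$.*
3. *Any set of at most $3n-2$ rows $x_j$ is affinely independent over the constants.*
4. *For $j\neq j'$, the forms $F_{\pi,j}$ and $F_{\pi,j'}$ are not proportional.*
5. *If $\pi,\pi'$ differ in one state, then $u_\pi$ and $u_{\pi'}$ have no common zero.*

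**Proof.** In parts 1 and 2, failure is a polynomial condition over $\mathbb K$ on the first $n-1$ columns of the matrix, so one complex example suffices. Row operations and changes of variables carry the last column to any column whose entries span a space of the same dimension.

**1.** Let $\zeta$ be a primitive $n$-th root of unity and $\Pi$ the cyclic shift. The matrix $\operatorname{diag}(\xi_1-\zeta^i\xi_2)+\xi_3\Pi$ has determinant $\xi_1^n-\xi_2^n\pm\xi_3^n$, which defines a smooth curve. Its last column spans two dimensions. A small perturbation gives an example with three.

**2.** The $(n-1)\times n$ matrix with $\xi_1$ on the diagonal and $\xi_2$ on the superdiagonal has all monomials of degree $n-1$ as its minors. After a small perturbation, its last column spans two dimensions.

**3.** The $b_j|_\Lambda$ are generic points of a space of dimension $3(n-1)$.

**4.** Otherwise, (3) and Fact A.1 give an affine dependence among the $n+2$ rows indexed by $\pi\cup\{j,j'\}$. This contradicts part 3.

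**5.** Let $w=\pi\cup\pi'$. At every point of the smooth curve $\det N_w=0$, the matrix $N_w$ has rank exactly $n-1$, since a lower rank would make the gradient vanish. Hence, at a common zero $p$, the points $x_j(p)$, $j\in w$, satisfy just one affine dependence up to scale. It is supported in both $\pi$ and $\pi'$. So $qN_{\pi\cap\pi'}(p)=0$ for some $q\in\mathbb P^{n-3}$.

The last column of $N_{\pi\cap\pi'}$ is nonzero, because deleting one state lowers the rank of the reward by at most one. This column confines $(p,q)$ to a variety of dimension $n-2$. Each such $(p,q)$ imposes $n-1$ independent linear conditions on the other columns. The bad coefficients therefore lie in a proper subvariety defined over $\mathbb K$. ∎

### A.3 From decisions to polynomials

**Lemma A.2.** *Under the hypotheses of Lemma A.1:*

1. *The neighbor graph on the observed policies is connected.*
2. *Let $w=\pi\cup\pi'=\pi\cup\{j\}$ be a switch and $F=F_{\pi,j}$. There is a closed ball $B_w\subset U$, centered at a zero of $F$, on which the gradient of $F$ along $\Delta$ is nonzero. In it, the expert plays $\pi$ where $F>0$ and $\pi'$ where $F<0$. Every form of degree $n$ that vanishes on $\{F=0\}$ near the center is a multiple of $F$.*
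3. *If $\tilde M$ reproduces the expert, then $\tilde F_{\pi,j}$ is a positive multiple of $F_{\pi,j}$ for every switch.*

**Proof.** Let $\Sigma$ be the union of the singular sets of the hypersurfaces $F_{\pi,j}=0$ and the intersections $F_{\pi,j}=F_{\pi,j'}=0$ with $j\ne j'$. By Lemma A.1, it is algebraic of codimension at least two. So it does not disconnect $U$ or any ball. At a nonsingular zero of $F_{\pi,j}$, Euler's identity shows that the gradient along $\Delta$ is nonzero.

**1.** At $c\in U\setminus\Sigma$, the set of optimal pairs is either a policy $\pi$ or a set $\pi\cup\{j\}$. Near $c$, no other pair is optimal. In the second case $F_{\pi,j}$ changes sign at $c$, so the two policies in $\pi\cup\{j\}$ are neighbors. Connectedness of $U\setminus\Sigma$ gives the claim.

**2.** If $\pi\setminus\pi'=\{k\}$, swapping two rows gives $F_{\pi',k}=-F_{\pi,j}$. So the sign of $F$ determines the policy on the ball that witnesses the switch. Both signs occur there, and hence there is a zero outside $\Sigma$. Take it as the center. Near it, the real zero set has codimension one. It therefore cannot lie in the common zero set of $F$ and a form coprime to $F$. Irreducibility finishes the argument.

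**3.** By Lemma 3.1, $\tilde F_{\pi,j}$ has the same strict sign as $F$ almost everywhere on $B_w$. It therefore vanishes where $F$ does, and part 2 applies. ∎

### A.4 From polynomials to the array

**Proposition A.1.** *Assume the hypotheses of Theorem 3.1 on $M$ and $U$. Let $(\tilde x_j)_{j\in J}$ be any real array of linear forms whose last entry depends only on the state. Suppose that $\tilde F_{\pi,j}$ is a nonzero multiple of $F_{\pi,j}$ for every switch. Then $\tilde x_j=x_jG+t$ on $J$, where $G$ is invertible with last column $(0,\dots,0,\lambda)^T$.*

**Proof.** Steps 1–3 take place on a fixed plane $\Lambda$.

**Step 1: divisors.** For an observed policy $\pi$, let $Z_\pi$ and $\tilde Z_\pi$ be the zero schemes of $u_\pi$ and $\tilde u_\pi$. By (3) and Fact A.1, both have length $\nu$. Both are contained in the curve of every switch of $\pi$.

Fix a switch $w=\pi\cup\pi'$ with curve $\Gamma$. Since $\Gamma$ is smooth, we may regard these schemes as divisors on it. For example, the multiplicity of $Z_\pi$ at $p$ is $\min_i\operatorname{ord}_p(u_{\pi,i})$.

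On $\Gamma$, both $u_\pi$ and $u_{\pi'}$ lie in the one-dimensional kernel of $N_w$. So they differ by a rational function. The same argument applies to $\tilde N_w$, whose determinant defines the same smooth curve. Thus

$$Z_\pi\sim Z_{\pi'},\qquad\tilde Z_\pi\sim\tilde Z_{\pi'}. \tag{4}$$

Let $O$ be the common zero scheme of the forms $R_c(s)-R_c(s')$ on $\Lambda$. By the rank assumption, it is either empty or one reduced point $z$ defined over $\mathbb K$. In the latter case $z\in\Gamma$, since the last column of $N_w$ vanishes there.

**Step 2: varying one row.** Let $\pi\cup\{j\}$ be a second switch of $\pi$, so that $j\notin w$. Let $K_j\subset\mathbb C$ be the algebraic closure of the field generated by $\mathbb K$ and the coefficients of all $b_l|_\Lambda$ with $l\ne j$.

*Claim. If $\tilde Z_\pi$ or $\tilde Z_{\pi'}$ is supported on $K_j$-points, then, on $\Gamma$,*

$$\tilde Z_\pi\le Z_\pi+O. \tag{5}$$

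Let $k\in\pi$ have the same state as $j$, and write $u=u_\pi$. The last entry of $x_j-x_k$ is zero, so

$$F_{\pi,j}=\sum_{i<n}\ell_iu_i ,$$

where the coefficients of the linear forms $\ell_i$ are algebraically independent over $K_j$. Both $\Gamma$ and $u$ are defined over $K_j$.

Thus $F_{\pi,j}$ is the generic member of the linear system spanned by $\xi_1u_i,\xi_2u_i,\xi_3u_i$ for $i<n$. The form $u_1$ is nonzero and has degree less than $n$, so it does not vanish identically on $\Gamma$. Its three multiples already make the associated map birational onto its image.

The base divisor $B$ has multiplicities $\min_{i<n}\operatorname{ord}_p(u_i)$. From $N_\pi u=0$, we get $\rho u_n\in(u_1,\dots,u_{n-1})$ for every reward difference $\rho$. Hence

$$B\le Z_\pi+O .$$

By Fact A.2, $F_{\pi,j}$ cuts out $B+Y$. By Bézout's theorem,

$$|Y|\ge n^2-\nu-1>\nu .$$

The points of $B$ are $K_j$-points. Those of $Y$ are not, because automorphisms fixing $K_j$ move them.

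Since $F_{\pi,j}$ lies in the ideal of $\tilde u_\pi$, we can write $\tilde Z_\pi=B'+Y'$ with $0\le B'\le B$ and $Y'\subsetneq Y$. By the hypothesis of the claim and (4), $Y'$ is linearly equivalent to a divisor $D$ supported on $K_j$-points.

Suppose that $y\in Y'$, and choose $y'\in Y\setminus Y'$. Fact A.2 gives an automorphism fixing $K_j$ that exchanges $y$ with $y'$ and fixes the rest of $Y$. It fixes $D$ and preserves linear equivalence on $\Gamma$. Therefore

$$Y'-y+y'\sim D\sim Y' .$$

This gives $y\sim y'$, which is impossible. So $Y'$ is empty, and the claim follows.

**Step 3: reaching every inner policy.** Call $\pi$ *settled* if $\tilde Z_\pi$ is supported in $Z_\pi\cup O$. Its points are then $K_j$-points for every $j\notin\pi$. By the claim, an inner neighbor of a settled policy is settled.

To find a first settled policy, consider two cases.

* Some $\pi$ has three switches, $w$, $\pi\cup\{j\}$ and $\pi\cup\{j'\}$. Then $\tilde Z_\pi$ lies in the intersection of the curves of $w$ and $\pi\cup\{j'\}$.
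* Some neighbors $\pi,\pi'$, with switch $w$, have further switches $\pi\cup\{j\}$ and $\pi'\cup\{j'\}$ with $j\ne j'$. Then $\tilde Z_{\pi'}$ lies in the intersection of the curves of $w$ and $\pi'\cup\{j'\}$.

In both cases the intersection is finite by Lemma A.1, and it is defined over $K_j$. So the claim settles $\pi$.

If neither case occurs, the neighbor graph is a path or a cycle $\pi_0,\pi_1,\dots$. Moreover, $\pi_{i+3}\setminus\pi_{i+2}=\pi_i\setminus\pi_{i+1}$ for any four consecutive vertices. Then all used pairs lie in the first three policies, so $|J|\le n+2$. This contradicts diversity, which gives $|J|\ge2n\ge n+3$.

The inner vertices of a connected graph induce a connected subgraph. Hence every inner policy is settled. By diversity there are at least two of them, so each inner $\pi$ has an inner neighbor $\pi'$. The claim gives (5) for both policies on their common curve.

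If $O$ is empty, equality of degrees gives $\tilde Z_\pi=Z_\pi$. Otherwise,

$$\tilde Z_\pi=Z_\pi+z-p,\qquad\tilde Z_{\pi'}=Z_{\pi'}+z-p',$$

where $p$ is a point of $Z_\pi+z$ and $p'$ is a point of $Z_{\pi'}+z$. By (4), $p\sim p'$, and so $p=p'$. By Lemma A.1(5), this point is $z$. Again $\tilde Z_\pi=Z_\pi$.

**Step 4: a single change of coordinates.** Let $\pi$ be inner. By Step 3 and Fact A.1, $u_\pi$ and $\tilde u_\pi$ generate the same ideal on $\Lambda$. So $\tilde u_\pi=G_\pi u_\pi$ on $\Lambda$ for an invertible constant matrix $G_\pi$.

By Lemma A.1(2), the restriction to $\Lambda_0$ determines $G_\pi$. It is therefore real and independent of $\Lambda$. The planes contain all of $\mathbb Q^d$, so the identity holds on $\mathbb R^d$. Now (3) and Fact A.1 give

$$\tilde L_\pi G_\pi\subset L_\pi,\qquad\tilde L_wG_\pi\subset L_w\quad\text{for every switch }w\text{ of }\pi .$$

Let $\pi,\pi'$ be inner neighbors with switch $w$. Then $\tilde N_wG_\pi=E N_w$ and $\tilde N_wG_{\pi'}=E'N_w$ for invertible constant matrices $E,E'$. With $H=G_\pi^{-1}G_{\pi'}$ and $H'=E^{-1}E'$, we obtain

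$$N_wH=H'N_w .$$

The matrices $H$ and $H'$ are similar, because $N_w(c)$ is invertible for some $c$. For an eigenvalue $\mu$, every $N_w(c)$ maps $\ker(H-\mu I)$ into $\ker(H'-\mu I)$, and these spaces have equal dimension. If they were proper subspaces, $N_w$ would be block triangular in suitable complex bases, and its determinant would factor. Hence $H$ is scalar.

All the $G_\pi$ are therefore multiples of one matrix $G_0$. The rows $y_j=\tilde x_jG_0$ satisfy

$$y_j-y_k\in L_\pi\qquad\text{whenever }j,k\text{ lie in an inner policy }\pi. \tag{6}$$

**Step 5: separating the rows.** Let $j,k\in J$ be at different states. By diversity and (6),

$$y_j-y_k=\sum_l\tau_{jk}(l)\,x_l ,$$

where $\tau_{jk}$ sums to zero and is supported on a policy containing $j$ and $k$. By Lemma A.1(3), $\tau_{jk}$ does not depend on the choice of that policy.

If $j,k,m$ are at three different states, the three supports contain at most $3n-3$ pairs in total. So Lemma A.1(3) also gives

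$$\tau_{jk}+\tau_{km}+\tau_{mj}=0. \tag{7}$$

We claim that $\tau_{jk}(l)=0$ for $l\notin\{j,k\}$. This is clear if $l$ shares a state with $j$ or $k$. Otherwise, choose a used pair $m\ne l$ at the state of $l$. No policy contains both $m$ and $l$, so $\tau_{km}(l)=\tau_{mj}(l)=0$. Equation (7) gives the claim.

Thus $y_j-y_k=\lambda_{jk}(x_j-x_k)$. By (7), the three scalars on any triangle are equal. Any two edges of the complete $n$-partite graph on $J$ are linked by a chain of triangles, since $n\ge3$. So all $\lambda_{jk}$ are equal. Their common value is nonzero, because the switch determinants of $\tilde x$ are nonzero. Hence $\tilde x_j=x_jG+t$ with $G$ invertible.

Finally, write the last column of $G$ as $(\Phi,\lambda)$ with $\Phi\in\mathbb R^{n-1}$. Both $r_j$ and $\tilde r_j$ depend only on the state. So $(b_j-b_k)\Phi=0$ for any two used pairs at the same state. Evaluate one such difference at $c=e_1$ for each of $n-1$ states. The resulting square matrix has algebraically independent entries, so $\Phi=0$. ∎

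**Proof of Theorem 3.1.** Lemma A.2(3) and Proposition A.1 give (2). Its last coordinate is conclusion 1, and $\lambda\neq0$ because $G$ is invertible. By Lemma 3.1(2), $\det G$ is the positive multiple in Lemma A.2(3). For the converse, strict positivity of the kernels makes the transformed array a valid model. Lemma 3.1 shows that it has the same optimal policies. ∎

## B Proofs for Sections 3.2 and 3.4

Below, $C$ and $\kappa$ are positive constants that may change from line to line. Fix a Euclidean norm on the forms of degree $n$. For each switch $w=\pi\cup\{j\}$, fix one of its two policies $\pi$, and write $F_w=F_{\pi,j}$. Define

$$\Psi(\tilde x)=\big(\tilde F_w/\|\tilde F_w\|\big)_w .$$

Let $\operatorname{err}(\tilde M)$ be the probability that the label of a new sample is not optimal in $\tilde M$.

**Lemma B.1.** *For every $\tilde M\in\Theta$, we have $\|\Psi(\tilde x)-\Psi(x)\|\le C\operatorname{err}(\tilde M)$.*

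**Proof.** Fix a switch, and let $F,\tilde F$ be its two normalized determinants. Where $F\tilde F<0$ in $B_w$, the expert's policy is not optimal in $\tilde M$. So at least one of its actions is not optimal. It therefore suffices to prove

$$\operatorname{vol}\{c\in B_w:F\tilde F<0\}\ge\kappa\eta,\qquad\eta=\|\tilde F-F\| .$$

For $0<\eta\le1$, write $\tilde F=F+\eta E$. Then $\|E\|=1$ and $|\langle E,F\rangle|\le1/2$. These $E$ form a compact set that contains no multiple of $F$.

By Lemma A.2(2) and compactness, each such $E$ satisfies $|E|\ge\kappa_0$ on some ball of fixed radius inside $B_w$, centered at a zero of $F$. In that ball, consider the strip where $0<|F|<\kappa_0\eta$ and $FE<0$. On it $F\tilde F<0$. Its volume is at least $\kappa\eta$ for $\eta\le\eta_0$, because the gradient of $F$ is bounded above and below.

For $\eta\ge\eta_0$, the volume is positive. Indeed, $F\tilde F\ge0$ on $B_w$ would force $\tilde F=F$ by Lemma A.2(2). The volume is lower semicontinuous in $\tilde F$, so it is bounded below on this compact set. ∎

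When every pair is used, let $\Xi(\tilde x)$ be the vector of all the forms $\tilde F_{\pi,j}$, scaled jointly to unit norm.

**Lemma B.2.** *For almost every $(R,P)$ the following holds. If the expert is diverse, then for all $\tilde M\in\Theta$,*

$$\operatorname{dist}(\tilde R,R)\le C\|\Psi(\tilde x)-\Psi(x)\| .$$

*If every pair is used, the same bound holds for $\|\Xi(\tilde x)-\Xi(x)\|$.*

**Proof.** Consider the linear space of arrays on $J$ whose last entry depends only on the state. The map $\Psi$ is real analytic where it is defined. So its differential has locally constant rank outside a null set.

There are finitely many possible families of switches, and $(R,P)\mapsto(x_j)_{j\in J}$ is an affine submersion. Hence almost every $(R,P)$ gives a point of locally constant rank for every family. Almost every $(R,P)$ also has a reward of rank at least two and generic dynamics.

By Proposition A.1, each point $x'$ with $\Psi(x')=\Psi(x)$ has the form $xG+t$. Lemma 3.1(2) gives $\det G>0$. This transformation is an affine automorphism of our space that preserves $\Psi$. So the rank is also locally constant at $x'$.

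The constant rank theorem now shows that every $\tilde x$ near $x'$ is within $C\|\Psi(\tilde x)-\Psi(x)\|$ of the fiber of $x$. On that fiber the normalized reward equals $\pm R^\circ$, and $\Xi$ equals $\Xi(x)$. Both maps are smooth near $x'$. This proves the bounds locally.

Finitely many such neighborhoods cover the part of the fiber that comes from $\Theta$. On the rest of $\Theta$, compactness bounds $\|\Psi(\tilde x)-\Psi(x)\|$ away from zero, while the left sides are at most $2$. ∎

**Proof of Theorem 3.2.** By Lemma 3.1, the statement that an action is optimal at $(c,s)$ in $\tilde M$ is a fixed Boolean combination of polynomial inequalities in $c$ and the parameters. The error sets therefore have finite VC dimension (Goldberg and Jerrum, 1995). By the realizable VC bound (Blumer et al., 1989), with probability at least $1-\delta$, every consistent model has

$$\operatorname{err}(\tilde M)\le C\log(N/\delta)/N .$$

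Lemmas B.1 and B.2 give the upper bound.

For the lower bound, choose $v\in\mathbb R^d$ with $\sigma(v)=0$ and $R_v=\sum_iv_iR_i$ nonconstant. For small $\eta$, the array $c\mapsto x(c+\eta\sigma(c)v)$ defines a model $M_\eta\in\Theta$. Its centered reward matrix differs from that of $M$ by $\eta$ times a fixed matrix of rank one. Since $R$ has rank at least two, the distance between the rewards is at least $\kappa\eta$.

The labels under the two models can differ only if some $F_{\pi,j}$ has a zero between $c$ and $c+\eta v$. Each of these polynomials has at most $n$ zeros on almost every line parallel to $v$. So the labels differ with probability at most $C\eta$.

For $\eta=1/(2CN)$, the laws of the two samples are within $1/2$ in total variation. Under one of the two models, any estimator therefore errs by at least $\kappa\eta/2$ with probability at least $1/4$. ∎

**Proof of Theorem 3.3.** Put $\varepsilon=\log(N/\delta)/N$. On the event above, Lemmas B.1 and B.2 give $\|\Xi(\tilde x)-\Xi(x)\|\le C\varepsilon$.

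Let $c\in\Delta$, and let $\pi$ be optimal at $c$ in $\tilde M$. Then $\tilde F_{\pi,j}(c)\ge0$, and hence $F_{\pi,j}(c)\ge-C\varepsilon$, for every $j\notin\pi$. Since $\det(I-\gamma P_c^\pi)\ge(1-\gamma)^n$, Lemma 3.1 gives

$$Q_c^\pi(s,a)-V_c^\pi(s)\le C\varepsilon\qquad\text{for all }s,a .$$

Summing these advantages along a discounted optimal trajectory gives $V_c^*(s)-V_c^\pi(s)\le C\varepsilon/(1-\gamma)$, uniformly in $c$ and $s$. ∎
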